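\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\detect}{Detect}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent{\it Step $(#1)$.}}
\newcommand{\stage}[1]{\par\medskip\noindent\textbf{#1:}}

\begin{document}
\title{Tight Bounds for Error Detection in Communication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be an $(n,k,d)$ code with $d\ge2$, and place one symbol at each vertex of a connected $n$-vertex graph. How many symbols must a static deterministic protocol transmit in order to decide whether the vertices hold a codeword? Shangguan and Tamo gave two lower bounds in terms of $n,k,d$.

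We determine the best possible bound of this kind. It equals
\[
\frac{k(n-1)}{n-d+1}\cdot\min\Big\{1,\frac{n}{2(d-1)}\Big\},
\]
and for all fixed admissible parameters it is attained on the complete graph by suitable codes, up to a term that vanishes as the alphabet grows. Moreover, on the complete graph every linear $(n,k)$ MDS code has cost $\min\{n-1,\frac{n(n-1)}{2(n-k)}\}+o(1)$ as the characteristic of the field tends to infinity. For linear MDS codes with $k\ge2$ over large fields of any characteristic we obtain the weaker upper bound $(n+3k-4)/2+o(1)$. In particular, over every sufficiently large finite field an $(n,2)$ Reed--Solomon code has a nontrivial protocol on the complete graph if and only if $n\ge5$, which answers a question of Shangguan and Tamo.
\end{abstract}

\section{Introduction}

Let $C\subseteq Q^n$ be a code of dimension $k=\log_{|Q|}|C|$ and minimum distance $d\ge2$, and let $G$ be a connected graph whose vertices $v_1,\ldots,v_n$ hold symbols $x_1,\ldots,x_n\in Q$. In the error detection problem $\detect(G,C)$, introduced by Shangguan and Tamo \cite{ST}, the vertices exchange messages over the edges until one of them knows whether $\vec x=(x_1,\ldots,x_n)$ lies in $C$. The protocol is deterministic, never errs, and follows a schedule that is fixed in advance. We write $|\detect(G,C)|$ for the least possible number of transmitted bits, divided by $m=\log|Q|$. We regard $n$ as fixed and $m$ as large.

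On the complete graph $K_n$ one vertex can collect all the symbols at cost $n-1$. A cheaper protocol is called \emph{nontrivial}. For the repetition code the optimal cost is $n/2+o(1)$, as shown by Alon, Efremenko and Sudakov \cite{AES} for all Hamiltonian graphs. For arbitrary codes, Theorem 3.1 and Corollary 3.4 of \cite{ST} give
\begin{align}
|\detect(G,C)|&\ge k, \label{old1}\\
|\detect(G,C)|&\ge \frac{kn(n-1)}{2(n-d+1)(d-1)}\qquad\text{if } n\le 2(d-1). \label{old2}
\end{align}
For MDS codes on $K_n$ these bounds are known to be tight for the repetition code, for the parity check code, and when $k=n/2$. Shangguan and Tamo asked whether MDS codes with $k\ge2$ admit nontrivial protocols, and they singled out the Reed--Solomon codes of dimension two \cite[Section 7, Problem (3)]{ST}. We know of no later progress on these bounds or on this question.

Our results are as follows. Put
\[
\beta(n,k,d):=\frac{k(n-1)}{n-d+1}\cdot\min\Big\{1,\frac{n}{2(d-1)}\Big\}.
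\]

\begin{itemize}
\item For $n\ge2(d-1)$ we improve \eqref{old1} by the factor $(n-1)/(n-d+1)$. Hence $|\detect(G,C)|\ge\beta(n,k,d)$ for all graphs and all codes (Theorem \ref{cyclic} and Corollary \ref{lower}). In particular, no MDS code with $k\ge n/2$ has a nontrivial protocol.

\item No larger function of $n,k,d$ is a valid lower bound over large alphabets: for all $2\le d\le n$ and $0<k\le n-d+1$ we construct codes over $\{0,1\}^m$ of dimension $k+O(1/m)$ and distance $d$ whose cost on $K_n$ is $\beta(n,k,d)+O(m^{-1/2})$ (Theorem \ref{explicit} and Corollary \ref{tight}).

\item Every linear $(n,k)$ code has cost at most $\frac{n(n-1)}{2(n-k)}+o(1)$ on $K_n$ as the characteristic of the field tends to infinity (Theorem \ref{largechar}). This determines the asymptotic cost on $K_n$ of all linear MDS codes in large characteristic, and in particular of all Reed--Solomon codes over large prime fields.

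\item Over large fields of any characteristic, every linear MDS code with $k\ge2$ has cost at most $(n+3k-4)/2+o(1)$ on $K_n$ (Theorem \ref{anychar}). This does not match the lower bound in general, but it is nontrivial for $n\ge3k-1$, and it settles Problem (3) of \cite{ST} for all sufficiently large fields.
\end{itemize}

{\it Related work.} Our protocols test many equations at once through a single sum of squares. This idea goes back to Behrend \cite{Behrend} and underlies the protocols of \cite{AES}. Splitting a squared norm into terms known to individual parties appears in the work of Strassen \cite{Strassen} and of Vrana and Christandl \cite{VC}, and a similar principle is behind the polytope codes of Kosut, Tong and Tse \cite{KTT}. Our contribution here is a splitting that works for an arbitrary integer linear system and needs only a $1/(n-k)$ fraction of a symbol on each edge. To pass from finite fields to the integers we borrow three devices from the literature on node repair: the nearly invariant spans of monomials used in asymptotic interference alignment \cite{CJMRS}, field traces \cite{GW}, and rounded multiples of a symbol \cite{CT}. The consistency of coded data has also been studied with shared randomness \cite{DDH}, and in a model where pairs of servers report conflicts \cite{AK}.

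\section{Preliminaries}

Logarithms are binary unless a base is shown, and $[n]=\{1,\ldots,n\}$. An $(n,k,d)$ code is a set $C\subseteq Q^n$ of size $|Q|^k$ and minimum Hamming distance $d$. The dimension $k$ need not be an integer, and all lower bounds assume $d\ge2$. The Singleton bound states that $k\le n-d+1$, and a code attaining it is an $(n,k)$ \emph{MDS code}. If $\F_q$ has characteristic $p$, then $\Tr:\F_q\to\F_p$ denotes the trace.

We use the model of \cite{ST}. In a \emph{static} protocol the sender, receiver and length of each message are independent of the input. The content of a message is a function of the sender's symbol and of the messages it has received. The protocol solves $\detect(G,C)$ if every input $\vec x$ has a \emph{decision vertex}, that is, a vertex whose symbol and received messages determine whether $\vec x\in C$.

Let $G=(V,E)$. For $S\subseteq V$ let $\overline S=V\setminus S$, let $(S,\overline S)$ be the set of edges between $S$ and $\overline S$, and let $E[S]$ be the set of edges inside $S$. The vector that agrees with $\vec x$ on $S$ and with $\vec y$ on $\overline S$ is denoted by $\vec x_S\vee\vec y_{\overline S}$. The next lemma is a form of the usual cut-and-paste argument, compare \cite[Lemma 2.1]{ST}.

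\begin{lemma}\label{cut}
Fix a static protocol that solves $\detect(G,C)$, and let $|S|\le d-1$. If two codewords $\vec x,\vec y$ produce the same messages on $(S,\overline S)$, then they agree on $S$ and produce the same messages on $E[S]$.
\end{lemma}

\begin{proof}
By induction on the rounds, on the input $\vec x_S\vee\vec y_{\overline S}$ the vertices of $S$ see what they see on $\vec x$, and the other vertices see what they see on $\vec y$. The same holds with $\vec x$ and $\vec y$ exchanged. A decision vertex of $\vec x$ therefore accepts one of the two mixed vectors, so that vector is a codeword. It is within distance $|S|<d$ of $\vec x$ or $\vec y$, from which it can differ only on $S$. Hence $\vec x_S=\vec y_S$. Then $\vec x_S\vee\vec y_{\overline S}=\vec y$, so the vertices of $S$ see the same messages on $\vec x$ and on $\vec y$.
\end{proof}

\section{An improved lower bound on the communication cost}

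The bound \eqref{old1} holds because the messages determine the codeword. By Lemma \ref{cut} the messages are also redundant, since those inside any set of $d-1$ vertices can be recovered from the others. In this section we add up this redundancy over overlapping sets.

Let $r=d-1$. For a cyclic ordering $\pi$ of $V$ and an edge $e$, let $\dist_\pi(e)$ be the cyclic distance in $\pi$ between the endpoints of $e$, and put
\[
w_\pi(e)=\min\{\dist_\pi(e)/r,\ 1\}.
\]
Consecutive vertices of $\pi$ need not be adjacent in $G$.

\begin{theorem}\label{cyclic}
Let $C$ be an $(n,k,d)$ code with $n\ge2(d-1)$. Suppose that a static protocol solves $\detect(G,C)$ and sends $t(e)m$ bits along each edge $e$. Then every cyclic ordering $\pi$ of $V$ satisfies
\[
\sum_{e\in E}w_\pi(e)\,t(e)\ge k.
\]
\end{theorem}

We first draw two consequences.

\begin{corollary}\label{lower}
Every connected graph $G$ and every $(n,k,d)$ code $C$ satisfy $|\detect(G,C)|\ge\beta(n,k,d)$.
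\end{corollary}

\begin{proof}
Suppose that $n\ge2r$. Of the $n$ arcs of $r$ consecutive vertices of $\pi$, the number containing both endpoints of $e$ is
\begin{equation}\label{arcs}
\max\{r-\dist_\pi(e),0\}=r(1-w_\pi(e)).
\end{equation}
For a uniformly random $\pi$ its expectation is $n\cdot\frac{r(r-1)}{n(n-1)}$. Thus $w_\pi(e)$ has expectation $(n-r)/(n-1)$, and averaging Theorem \ref{cyclic} gives $\sum_e t(e)\ge k(n-1)/(n-r)$.

For $n\le2r$ the claim is \eqref{old2}, whose proof we recall. If $|S|=r$, then Lemma \ref{cut} applies to both $S$ and $\overline S$. So the messages on $(S,\overline S)$ determine the codeword and contain at least $km$ bits. A random such cut contains a given edge with probability $\frac{2r(n-r)}{n(n-1)}$, and we average again.
\end{proof}

For MDS codes of rate at least $1/2$ the theorem is tight on $K_n$. For linear ones it is also tight on the cycle $C_n$.\footnote{The term $\frac{n(n-1)}{2(n-k)}$ in \cite[Corollary 3.6]{ST} requires the hypothesis $n\ge2k$ of the corollary from which it is derived. For $k>n/2$ it exceeds $n-1$, and the bound that \cite{ST} proves in this range is $k$.}

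\begin{corollary}\label{highrate}
Let $C$ be an $(n,k)$ MDS code over $\{0,1\}^m$ with $n/2\le k<n$. Then $|\detect(K_n,C)|=n-1$. If moreover $n\ge3$ and $C$ is linear over $\F_{2^m}$, then $|\detect(C_n,C)|=k(n-k)$.
\end{corollary}

\begin{proof}
Here $r=n-k$ and $\beta(n,k,d)=n-1$, which proves the first claim. For the natural ordering of $C_n$ all edges have weight $1/r$, so the cost on $C_n$ is at least $kr$. For the upper bound, fix a parity check matrix and direct the path $v_1,\ldots,v_n$ towards $v_r$. An edge with $s$ vertices behind it carries their symbols if $s\le r$, and their total contribution to the syndrome otherwise. Then $v_r$ can compute the syndrome, and the cost is $\sum_{s=1}^{r-1}s+\sum_{s=1}^{k}\min\{s,r\}=kr$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{cyclic}}]
Run the protocol on a uniformly random codeword. For $F\subseteq E$ let $T_F$ be the messages on the edges of $F$, and let $t(F)=\sum_{e\in F}t(e)$. We measure entropy in base $|Q|$, so that $H(T_{\{e\}})\le t(e)$. By Lemma \ref{cut} for single vertices, $T_E$ determines the codeword, and hence $H(T_E)=k$. Consider the dual of the entropy polymatroid,
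\[
f(F)=t(F)+H(T_{E\setminus F})-k.
\]
It satisfies $f(\emptyset)=0$ and $f(E)=t(E)-k$. It is submodular because entropy is submodular, and it is nondecreasing because $H(T_{\{e\}})\le t(e)$. Moreover,
\begin{equation}\label{free}
f(F\cup E[S])=f(F)+t(E[S])\qquad\text{whenever } |S|=r \text{ and } F\subseteq E[\overline S].
\end{equation}
Indeed, the complement of $F\cup E[S]$ contains $(S,\overline S)$, so by Lemma \ref{cut} its messages determine $T_{E[S]}$.

Label the vertices by $\Z_n$ according to $\pi$. For $i\in\Z_n$ and $0\le s\le n-r$ define
\[
E_i=E[\{i,\ldots,i+r-1\}],\qquad F_{i,s}=E_i\cup\cdots\cup E_{i+s},\qquad \varphi(s)=\sum_{i\in\Z_n}f(F_{i,s}),
\]
and let $\tau=\sum_i t(E_i)$. Taking $F=\emptyset$ in \eqref{free} gives $\varphi(0)=\tau$.

The edges of $F_{i,n-2r}$ lie inside $\{i,\ldots,i+n-r-1\}$, and $E_{i+n-r}$ is the set of edges inside the remaining $r$ vertices. Both sets are contained in $F_{i,n-r}$. By \eqref{free} and monotonicity,
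\[
\varphi(n-r)-\varphi(n-2r)\ge\tau.
\]

For $1\le s<n-r$, the union of $F_{i,s}$ and $F_{i+1,s}$ is $F_{i,s+1}$, and their intersection contains $F_{i+1,s-1}$. Applying submodularity and monotonicity and summing over $i$, we get $\varphi(s+1)+\varphi(s-1)\le2\varphi(s)$. So the $n-r$ increments of $\varphi$ are nonincreasing. The last $r$ of them have average at least $\tau/r$, and therefore the average of all of them is at least $\tau/r$. Consequently
\[
n\,(t(E)-k)\ \ge\ \varphi(n-r)\ \ge\ \tau+(n-r)\frac{\tau}{r}\ =\ \frac{n\tau}{r}.
\]
By \eqref{arcs} we have $\tau/r=\sum_e(1-w_\pi(e))t(e)$, and the theorem follows.
\end{proof}

\section{Codes that attain the lower bound}\label{sec:attain}

In this section we show that Corollary \ref{lower} is asymptotically tight for all parameters. From now on $r=n-k$.

\begin{theorem}\label{explicit}
Fix integers $1\le k<n$. For every sufficiently large $m$ there is an $(n,k)$ MDS code $C$ over $\{0,1\}^m$ with
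\[
|\detect(K_n,C)|\le\frac{n(n-1)}{2(n-k)}+O(m^{-1/2}).
\]
\end{theorem}

\begin{corollary}\label{tight}
Fix integers $2\le d\le n$ and a real number $0<k\le n-d+1$. For every sufficiently large $m$ there is a code $C$ over $\{0,1\}^m$ of length $n$, minimum distance $d$ and dimension between $k$ and $k+n/m$, such that $|\detect(K_n,C)|=\beta(n,k,d)+O(m^{-1/2})$.
\end{corollary}

\begin{proof}
Let $\kappa=n-d+1$ and $m'=\lceil km/\kappa\rceil\le m$. Take the $(n,\kappa)$ MDS code of Theorem \ref{explicit} over $\{0,1\}^{m'}$ and pad its symbols with zeros. The resulting code has dimension $\kappa m'/m$ and distance $d$. Each vertex reports in one bit whether its padding is zero. Then we run the cheaper of the trivial protocol and the protocol of Theorem \ref{explicit}. This takes $\beta(n,\kappa,d)m'+O(\sqrt m)=\beta(n,k,d)m+O(\sqrt m)$ bits. The lower bound is Corollary \ref{lower}.
\end{proof}

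The protocol rests on the following criterion. We consider matrices whose entries are vectors in $\Z^J$. Transposition moves the entries without changing them. We write $\ip{Y}{M}=\sum_{u,w}\ip{Y_{uw}}{M_{uw}}$ and $\|Y\|^2=\ip YY$.

\begin{lemma}\label{criterion}
Let $Y,M$ be square matrices of the same size with entries in $\Z^J$, and put
\[
\sigma_u=\sum_w\big(\|Y_{uw}-M_{wu}\|^2-2\|M_{wu}\|^2\big).
\]
Then $Y=M$ if and only if
\begin{itemize}
\item[$(1)$] $Y_{uw}+M_{wu}=Y_{wu}+M_{uw}$ for all $u<w$, and
\item[$(2)$] $\sum_u\sigma_u+2\ip{M}{M^T}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition $(1)$ says that $Y-M$ is symmetric, so it is necessary. If it holds, then $Y-M$ is orthogonal to the antisymmetric matrix $M-M^T$. Their sum is $Y-M^T$, and hence
\[
\|Y-M\|^2=\|Y-M^T\|^2-\|M-M^T\|^2=\sum_u\sigma_u+2\ip{M}{M^T}.\qedhere
\]
\end{proof}

A vertex that knows row $u$ of $Y$ and column $u$ of $M$ can compute $\sigma_u$ and all the sums $Y_{uw}+M_{wu}$. So, apart from the number $\ip{M}{M^T}$, the criterion costs one vector for every two off-diagonal entries. We shall obtain this number cheaply from a factorization $M=AW$, using the identity $\operatorname{tr}((AW)^2)=\operatorname{tr}((WA)^2)$. In the next proposition the set $\cZ$ allows for carries and rounding errors.

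\begin{proposition}\label{integer}
Fix positive integers $k<n$, $\rho\le\rho'$, $K$ and $\Delta$, and an $r\rho\times k\rho'$ integer matrix $A$. Let $L\ge2$ and $N\ge1$ be integers. Let $\cZ\subseteq[-2KL,2KL]$ be a set of integers that contains $0$ and whose elements are distinct modulo $\Delta$.

Suppose that each of $v_1,\ldots,v_k$ holds its own $\rho'$ rows of a $k\rho'\times N$ matrix $W$, and each of $v_{k+1},\ldots,v_n$ holds its own $\rho$ rows of an $r\rho\times N$ matrix $Y$, with all entries in $\{0,\ldots,L-1\}$. Then there is a static protocol on $K_n$ after which $v_1$ knows whether all entries of $Y-AW$ lie in $\cZ$, and which sends at most
\[
\binom n2\frac{(\rho')^2}{r\rho}\,N\log L+O(N+\log L)
\]
bits. The implied constant depends only on $n,A,K,\Delta$.
\end{proposition}

\begin{proof}
Let $J=\lceil N/(r\rho)\rceil$, and append zero columns so that $W$ and $Y$ have $r\rho J$ columns. The indices $i,j$ range over the rows of $W$, and $u,w$ range over the rows of $Y$. The \emph{owner} of an index is the vertex that holds that row. Messages from a vertex to itself are not sent.

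\stage{The protocol}

\step{i} All vertices send their rows, reduced modulo $\Delta$, to $v_1$. It sends row $u$ of $(Y-AW)\bmod\Delta$ to the owner of $u$. For each entry, the owner finds the element of $\cZ$ with that residue and subtracts it from the corresponding entry of $Y$. If there is no such element, it subtracts nothing and records a failure.

\smallskip
From here on $Y$ denotes the modified matrix. The required answer is positive exactly when no failure has been recorded and $Y=M$, where $M=AW$. Cut every row of $W$, $Y$ and $M$ into $r\rho$ vectors of length $J$. Then $Y$ and $M$ are $r\rho\times r\rho$ matrices with entries in $\Z^J$, and $M_{uw}=\sum_iA_{ui}W_{iw}$.

\step{ii} For all $i$ and $w$, the owner of $i$ sends $W_{iw}$ to the owner of $w$. The latter now knows column $w$ of $M$.

\step{iii} The owner of $i$ computes $D_{ij}=\sum_wA_{wj}W_{iw}$ for all $j$. For $j>i$ it sends $D_{ij}$ to the owner of $j$.

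\step{iv} For all $u<w$, the owner of $u$ sends $Y_{uw}+M_{wu}$ to the owner of $w$, who records a failure if this differs from $Y_{wu}+M_{uw}$.

\step{v} The owner of each $u$ sends $\sigma_u$ to $v_1$. The owner of each $j$ sends to $v_1$ the number
\[
\eta_j=\|D_{jj}\|^2+2\sum_{i<j}\ip{D_{ij}}{D_{ji}}.
\]
Every vertex also tells $v_1$ whether it has recorded a failure. Then $v_1$ accepts if and only if there was no failure and $\sum_u\sigma_u+2\sum_j\eta_j=0$.

\stage{Verification}
We have
\[
\ip{M}{M^T}=\sum_{u,w}\sum_{i,j}A_{ui}A_{wj}\ip{W_{iw}}{W_{ju}}=\sum_{i,j}\ip{D_{ij}}{D_{ji}}=\sum_j\eta_j,
\]
so the protocol is correct by Lemma \ref{criterion}.

Step $(i)$ takes $O(N)$ bits. Step $(v)$ sends $O(1)$ integers of absolute value $O(NL^2)$, which takes $O(\log N+\log L)$ bits. The number of vectors sent in Steps $(ii)$--$(iv)$ is
\[
kr\rho\rho'+\binom k2(\rho')^2+\binom r2\rho^2\le\binom n2(\rho')^2.
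\]
Each has $J$ coordinates of absolute value $O(L)$, and so takes $J(\log L+O(1))$ bits. Since $J\le N/(r\rho)+1$, the stated bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{explicit}}]
Let $s=\lceil\log n\rceil$, and take an $(n,k)$ Reed--Solomon code over $\F_{2^s}$ in systematic form. In a basis over $\F_2$ its encoding map is $z\mapsto(z,Az)$ for an $rs\times ks$ binary matrix $A$. Regard $A$ as an integer matrix with entries $0$ and $1$. The matrix $\binom{I}{A}$ consists of $n$ blocks of $s$ rows, and by the MDS property any $k$ blocks form a matrix of odd determinant.

Put $a=\lfloor\sqrt m\rfloor$, $L=2^a$ and $N=\lfloor(m-s)/(as)\rfloor$. Let $C_1$ be the code over the alphabet $(\Z/L\Z)^{s\times N}$ that consists of all pairs $(W,AW\bmod L)$, split into $n$ blocks of $s$ rows. Odd numbers are invertible modulo $L$, so $C_1$ is an $(n,k)$ MDS code.

If $W$ and $Y$ have entries in $\{0,\ldots,L-1\}$, then $(W,Y)\in C_1$ if and only if all entries of $Y-AW$ lie in $\cZ=\{cL: c\in\Z,\ -ks\le c\le0\}$. The elements of $\cZ$ are distinct modulo the odd number $\Delta=2ks+1$. By Proposition \ref{integer} with $\rho=\rho'=s$ and $K=ks$, membership in $C_1$ can be decided with
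\[
\binom n2\frac{asN}{r}+O(N+a)\le\binom n2\frac mr+O(\sqrt m)
\]
bits.

Finally let $m_0=m-asN$, so that $s\le m_0=O(\sqrt m)$. Let $C_2$ be an $(n,k)$ Reed--Solomon code over $\F_{2^{m_0}}$, which the trivial protocol checks with $O(\sqrt m)$ bits. The code $C_1\times C_2$, with symbols paired coordinate by coordinate, is an MDS code over an alphabet of size $2^m$ and has the required cost.
\end{proof}

\section{Error detection for linear codes in large characteristic}

The codes of Section \ref{sec:attain} have small integer coefficients by design. We now show that in large characteristic the same cost can be achieved for arbitrary coefficients.

\begin{theorem}\label{largechar}
For all integers $1\le k<n$ and every $\varepsilon>0$ there is $p_0$ such that every linear code $C$ of length $n$ and dimension $k$, over any finite field of characteristic at least $p_0$, satisfies
\[
|\detect(K_n,C)|\le\frac{n(n-1)}{2(n-k)}+\varepsilon.
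\]
\end{theorem}

Together with Corollary \ref{lower} and the trivial protocol, this gives the following.

\begin{corollary}\label{mds}
Fix $1\le k<n$. Every linear $(n,k)$ MDS code $C$ over a finite field of characteristic $p$ satisfies
\[
|\detect(K_n,C)|=\min\Big\{n-1,\frac{n(n-1)}{2(n-k)}\Big\}+o(1),
\]
where $o(1)\to0$ as $p\to\infty$, uniformly in the field and the code. For sufficiently large $p$, a nontrivial protocol exists if and only if $n>2k$.
\end{corollary}

The proof is by compactness and gives no explicit value of $p_0$. We write $\|z\|_{\mathbb T}$ for the distance from a real number $z$ to the nearest integer.

\begin{proof}[\textbf{Proof of Theorem \ref{largechar}}]
Suppose that the bound fails for a sequence of codes over fields $\F_q$ whose characteristics $p$ tend to infinity. Below, ``eventually'' means for all but finitely many members of the sequence. After permuting coordinates, each code is defined by the equations
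\[
e_u:=x_u-\sum_{i=1}^ka_{ui}x_i=0\qquad(k<u\le n),
\]
where $a=(a_{ui})\in\F_q^{kr}$.

\stage{Replacing the coefficients by a fixed integer matrix}
Let $\Z[X]$ be the polynomial ring in $kr$ variables $X_{ui}$. It is countable, so by a diagonal argument we may pass to a subsequence along which each $f\in\Z[X]$ satisfies either $f(a)=0$ eventually or $f(a)\ne0$ eventually. The polynomials of the first kind form a proper ideal $\mathcal I$. Since $p\to\infty$, the additive group $\Z[X]/\mathcal I$ is torsion-free.

Let $\Lambda_h$ be the image in this group of the polynomials of degree at most $h$. It is a free abelian group, whose rank $\rho_h$ satisfies $1\le\rho_h\le(h+1)^{kr}$. Fix $\delta>0$. As the ranks grow at most polynomially, there is $h$ with $\rho_{h+1}\le(1+\delta)\rho_h$. Put $\rho=\rho_h$ and $\rho'=\rho_{h+1}$. Choose polynomials $f_1,\ldots,f_\rho$ and $g_1,\ldots,g_{\rho'}$ that represent bases of $\Lambda_h$ and $\Lambda_{h+1}$. There are integers $A_{(u,j),(i,l)}$ with
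\[
X_{ui}f_j\equiv\sum_{l}A_{(u,j),(i,l)}\,g_l\pmod{\mathcal I}.
\]
They form an $r\rho\times k\rho'$ matrix $A$, which is the same for all members of the sequence. Write $\mu_j=f_j(a)$ and $\nu_l=g_l(a)$. Eventually, for all inputs and all $u,j$,
\begin{equation}\label{relation}
\mu_je_u=\mu_jx_u-\sum_{i,l}A_{(u,j),(i,l)}\,\nu_lx_i.
\end{equation}
Let $K$ be one plus the largest $\ell_1$-norm of a row of $A$, and let $\Delta=(2K+1)^2$. Fix an integer $L>5K$ with $L\equiv2K+1\pmod\Delta$, and put
\[
\cZ=\{c+c'L:\ c,c'\in\Z,\ |c|,|c'|\le K\}.
\]
The numbers $c+c'(2K+1)$ are $\Delta$ consecutive integers, so the elements of $\cZ$ are distinct modulo $\Delta$.

\stage{Choosing the digits}
For $y\in\F_q$ let $\theta(y)=\Tr(y)/p\in[0,1)$, where the trace is read as an integer between $0$ and $p-1$. The map $\theta$ is additive modulo $1$. Let $\gamma$ be uniform in $\F_q$. For each nonzero $(c_j)\in\Z^\rho$ we have $\sum_jc_jf_j\notin\mathcal I$. So eventually $\sum_jc_j\mu_j\neq0$, and then
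\[
\mathbb E_\gamma\exp\Big(2\pi\sqrt{-1}\sum_jc_j\theta(\gamma\mu_j)\Big)=0.
\]
By Weyl's criterion, the distribution of $(\theta(\gamma\mu_j))_{j\le\rho}$ converges weakly to the uniform distribution on $(\mathbb R/\Z)^\rho$. Hence eventually
\[
\Pr_\gamma\big[\|\theta(\gamma\mu_j)\|_{\mathbb T}\le2K/L\text{ for all }j\big]\le(5K/L)^\rho.
\]
Let $N=\big\lceil\log q/(\rho\log\frac{L}{5K})\big\rceil$, so that $(q-1)(5K/L)^{\rho N}<1$. For each $y\neq0$ the product $\gamma y$ is uniform. By a union bound over $y$, there are therefore $\gamma_1,\ldots,\gamma_N\in\F_q$ such that
\begin{equation}\label{separate}
\|\theta(\gamma_t\mu_jy)\|_{\mathbb T}\le2K/L\ \text{ for all }t,j\qquad\Longrightarrow\qquad y=0.
\end{equation}

\stage{The protocol}
The vertices $v_i$ with $i\le k$ and $v_u$ with $u>k$ compute, respectively,
\[
W_{(i,l),t}=\lfloor L\,\theta(\gamma_t\nu_lx_i)\rfloor,\qquad Y_{(u,j),t}=\lfloor L\,\theta(\gamma_t\mu_jx_u)\rfloor.
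\]
They run the protocol of Proposition \ref{integer}, and accept if and only if all entries of $Y-AW$ lie in $\cZ$.

\stage{Verification}
Let $\xi$ be the entry of $Y-AW$ in row $(u,j)$ and column $t$. Then $|\xi|\le K(L-1)$. Each rounding error is less than $1$, so \eqref{relation} gives
\[
\|\xi/L-\theta(\gamma_t\mu_je_u)\|_{\mathbb T}\le K/L.
\]
If $\vec x\in C$, it follows that $\xi=c+c'L$ for integers $c,c'$ with $|c|\le K$. The bound on $|\xi|$ forces $|c'|\le K$, so $\xi\in\cZ$. Conversely, if all entries lie in $\cZ$, then $\|\theta(\gamma_t\mu_je_u)\|_{\mathbb T}\le2K/L$ for all $t,j,u$. By \eqref{separate} all $e_u$ vanish, and $\vec x\in C$.

Now divide the bound of Proposition \ref{integer} by $\log q$. Since $L$ is fixed and $q\to\infty$, along our subsequence
\[
\limsup|\detect(K_n,C)|\le\frac{(1+\delta)^2\,\frac1r\binom n2\log L+O(1)}{\log(L/5K)},
\]
where $K$ and the term $O(1)$ do not depend on $L$. Letting $L\to\infty$ and then $\delta\to0$, we find that the upper limit is at most $\frac1r\binom n2$. This contradicts the choice of the sequence.
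\end{proof}

\section{Error detection for linear MDS codes over arbitrary finite fields}

In bounded characteristic a trace takes too few values for the rounding above. We therefore keep Lemma \ref{criterion}, but let one vertex learn the whole matrix $M$ and compute $\ip{M}{M^T}$ by itself.

\begin{theorem}\label{anychar}
For all integers $2\le k<n$ and every $\varepsilon>0$ there is $q_0$ such that every linear $(n,k)$ MDS code $C$, over any finite field of size at least $q_0$, satisfies
\[
|\detect(K_n,C)|\le\frac{n+3k-4}{2}+\varepsilon.
\]
\end{theorem}

For $k=2$ the bound is $n/2+1+\varepsilon$, which is below $n-1$ when $n\ge5$ and $\varepsilon<1/2$. For $n=3,4$ there is no nontrivial protocol, by \eqref{old1} and \eqref{old2}, as noted in \cite{ST}. This gives the answer to Problem (3) of that paper.

\begin{corollary}\label{rs}
Fix $n\ge3$, and let $q$ be a sufficiently large prime power. An $(n,2)$ Reed--Solomon code over $\F_q$, with any evaluation points, has a nontrivial protocol on $K_n$ if and only if $n\ge5$.
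\end{corollary}

\begin{proof}[\textbf{Proof of Theorem \ref{anychar}}]
If $n\le2k$, then $n-1\le(n+3k-4)/2$. If $n\ge2k$, then
\[
\frac{n(n-1)}{2(n-k)}=\frac{n+k-1}{2}+\frac{k(k-1)}{2(n-k)}\le\frac{n+2k-2}{2}\le\frac{n+3k-4}{2}.
\]
So Corollary \ref{mds} covers all but finitely many characteristics. We may thus assume that $q=p^s$, where $p$ is fixed and $s$ is large.

For every $k$-set $I\subseteq[n]$ there are coefficients $a^I_{ui}$ such that $C$ is defined by
\[
e^I_u:=x_u-\sum_{i\in I}a^I_{ui}x_i=0\qquad(u\notin I).
\]
Set $e^I_u=0$ for $u\in I$. Let $U_h\subseteq\F_q$ be the $\F_p$-span of all products of at most $h$ of these coefficients, over all $I$, including the empty product. Then $1\le\dim U_h\le(h+1)^\ell$, where $\ell=\binom nk kr$. Fix $\delta>0$. There is $h$, bounded in terms of $n$ and $\delta$, with $\dim U_{h+2}\le(1+\delta)\dim U_h$.

Put $\rho=\dim U_h$ and $N=\lceil s/\rho\rceil$. For $y\ne0$, a uniform $\gamma\in\F_q$ satisfies $\Tr(\gamma\mu y)=0$ for all $\mu\in U_h$ with probability $p^{-\rho}$. Since $(q-1)p^{-\rho N}<1$, there are $\gamma_1,\ldots,\gamma_N\in\F_q$ such that
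\begin{equation}\label{separate2}
\Tr(\gamma_t\mu y)=0\ \text{ for all }t\in[N],\ \mu\in U_h\qquad\Longrightarrow\qquad y=0.
\end{equation}

A \emph{block} is a pair $b=(w,I)$, where $w\in[n-1]$ and $I$ is a $k$-set containing $w$ and $n$. There are $B=(n-1)\binom{n-2}{k-2}$ blocks. Distribute the indices $t\in[N]$ among the blocks, at most $\lceil N/B\rceil$ to each. For $y\in\F_q$ and $j\in\{1,2\}$, let $y[b,j]$ be the list of the values $\Tr(\gamma_t\mu y)$, where $t$ belongs to $b$ and $\mu$ runs over a fixed basis of $U_{h+j}$. Encode all such lists injectively by binary strings of a common length
\[
\lambda\le(1+\delta)(\log q)/B+O(1).
\]

\stage{The protocol}

\step{i} For each block $b=(w,I)$ and each $i\in I$, the vertex $v_i$ sends $x_i[b,2]$ to $v_w$ and to $v_n$, omitting itself. Since $a^I_{ui}U_{h+1}\subseteq U_{h+2}$, both $v_w$ and $v_n$ can now compute the list $(\sum_{i\in I}a^I_{ui}x_i)[b,1]$ for every $u\notin I$.

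\smallskip
For distinct $u,w\in[n-1]$ there are $\binom{n-3}{k-2}$ blocks $b=(w,I)$ with $u\notin I$. Let $Y_{uw}$ be the concatenation of the strings $x_u[b,1]$ over these blocks. Let $M_{uw}$ be the corresponding concatenation of the strings $(\sum_{i\in I}a^I_{ui}x_i)[b,1]$. Both have length $\lambda'=\binom{n-3}{k-2}\lambda$. With $J=\lceil\sqrt{\lambda'}\rceil$, pad them with zeros and read them as vectors in $\{0,\ldots,2^J-1\}^J$. Put $Y_{uu}=M_{uu}=0$. Then each $v_u$ with $u<n$ knows row $u$ of $Y$ and column $u$ of $M$, and $v_n$ knows all of $M$.

\step{ii} For all $u<w<n$, the vertex $v_u$ sends the integer vector $Y_{uw}+M_{wu}$ to $v_w$, which compares it with $Y_{wu}+M_{uw}$.

\step{iii} Each $v_u$ with $u<n$ sends $\sigma_u$ and the results of its comparisons to $v_n$. Then $v_n$ accepts if and only if both conditions of Lemma \ref{criterion} hold.

\stage{Verification}
The protocol accepts exactly when $Y=M$, that is, when $e^I_u[b,1]$ is the zero list for every block $b=(w,I)$ and every $u$. This holds for all codewords. Conversely, suppose that it holds. The vectors $\vec x$ and $(e^I_u)_{u\in[n]}$ differ by a codeword, so for every $I$,
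\[
e^{[k]}_u=e^I_u-\sum_{i=1}^ka^{[k]}_{ui}e^I_i\qquad(u>k).
\]
Given $t\in[N]$, use this identity with the set $I$ of the block containing $t$. As $a^{[k]}_{ui}U_h\subseteq U_{h+1}$, we get $\Tr(\gamma_t\mu e^{[k]}_u)=0$ for all $\mu\in U_h$. By \eqref{separate2} all $e^{[k]}_u$ vanish, so $\vec x\in C$.

Step $(i)$ takes $2(k-1)B\lambda$ bits. Since $\binom{n-1}2\binom{n-3}{k-2}=B(n-k)/2$, Step $(ii)$ takes
\[
\binom{n-1}{2}J(J+1)=\frac{n-k}{2}B\lambda+O(\sqrt\lambda)
\]
bits. Step $(iii)$ takes $O(\sqrt\lambda)$ bits. The total is at most $(1+\delta)\frac{n+3k-4}{2}\log q+O(\sqrt{\log q})$, and the theorem follows by taking $\delta$ small.
\end{proof}

\section{Testing whether five points are collinear - An example}

We illustrate Proposition \ref{integer} for $n=5$ and $k=2$. We work over the integers, so Step $(i)$ is not needed. Each input $x_i$ is a triple of vectors in $\{0,\ldots,L-1\}^J$, and the task is to decide whether the five points $(i,x_i)$ lie on a line. Write $x_i=(W_{i1},W_{i2},W_{i3})$ for $i=1,2$, and $x_{u+2}=(Y_{u1},Y_{u2},Y_{u3})$ for $u=1,2,3$. The points are collinear exactly when $Y=M$, where
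\[
M_{uw}=-uW_{1w}+(u+1)W_{2w}.
\]

First, $v_1$ and $v_2$ send $W_{1w}$ and $W_{2w}$ to $v_{w+2}$, which takes six vectors. Next, for $i=1,2$ the vertex $v_i$ forms
\[
D_{i1}=-W_{i1}-2W_{i2}-3W_{i3},\qquad D_{i2}=2W_{i1}+3W_{i2}+4W_{i3},
\]
and $v_1$ sends $D_{12}$ to $v_2$. Each term of
\[
\ip{M}{M^T}=\|D_{11}\|^2+2\ip{D_{12}}{D_{21}}+\|D_{22}\|^2
\]
is now known to $v_1$ or to $v_2$. Finally, $v_3,v_4,v_5$ check condition $(1)$ of Lemma \ref{criterion} with three vectors, and condition $(2)$ needs only a few integers.

Each of the ten edges of $K_5$ has carried one vector, while the trivial protocol sends twelve. As $J,L\to\infty$ the normalized cost tends to $10/3=\beta(5,2,4)$.

\section{Concluding remarks and open problems}

We have found the asymptotically optimal lower bound for static error detection in terms of $n,k,d$. The cost of a given code on a given graph is still unknown in many cases.

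\begin{itemize}
\item[(1)] Does Corollary \ref{mds} hold in fixed characteristic? For an $(n,2)$ Reed--Solomon code over $\F_{2^m}$ with $n\ge5$, the cost on $K_n$ lies between $\frac{n+1}{2}+\frac1{n-2}$ and $\frac n2+1+o(1)$. For $2k<n\le3k-2$ we do not know whether every linear MDS code over a large binary field has a nontrivial protocol.

\item[(2)] How large must $p_0$ be in Theorem \ref{largechar}, as a function of $n$ and $\varepsilon$?

\item[(3)] Theorem \ref{cyclic} and the cut inequalities of \cite{ST} are linear constraints on the edge loads. For which graphs do constraints of these two kinds determine the cost of the best MDS code?
\end{itemize}

\end{document}
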